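# A smoothed Newton method for two-stage stochastic linear programs with $\tilde O(\epsilon^{-2/5})$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's smoothing finds an $\epsilon$-optimal solution of a two-stage stochastic linear program in $O(1/\epsilon)$ main iterations. Under the same assumptions (fixed complete recourse, a compact convex first-stage set, finite second moments, exact subproblems and expectations), we reduce this to $O(\epsilon^{-2/5}\log\frac1\epsilon)$. The bound depends on neither the number of scenarios nor the first-stage dimension. An iteration solves one convex quadratic problem over the first-stage set and $O(\log\frac1\epsilon)$ barrier-smoothed second-stage problems per scenario. We also show that a method which sees the second stage only through an arbitrary self-concordant barrier cannot achieve an exponent below $1/3$.

## 1 Introduction

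This paper concerns the two-stage stochastic linear program

$$\min\Big\{f(x)=c^\top x+\mathbb E[Q(x,\boldsymbol\xi)]:\ x\in X\Big\},\tag{1}$$

where, for a realization $\xi=(q,h,T)$ of $\boldsymbol\xi$,

$$Q(x,\xi)=\min\{q^\top y:\ Wy=h+Tx,\ y\ge0\}=\max\{\pi^\top(h+Tx):\ \pi\in\Pi(q)\}\tag{2}$$

and $\Pi(q)=\{\pi: W^\top\pi\le q\}$. The assumptions are those of Ahmed [1]. The set $X\subset\mathbb R^{n_1}$ is non-empty, compact and convex. The fixed matrix $W\in\mathbb R^{m_2\times n_2}$ satisfies $\operatorname{pos}W=\mathbb R^{m_2}$. Every $\Pi(q)$ is non-empty, and $\mathbb E\|\boldsymbol\xi\|^2<\infty$. Norms without a subscript are Euclidean or spectral, and $\|u\|_M^2=u^\top Mu$.

Let $R\ge\operatorname{diam}X$, and let $D=D(q)$ be a measurable bound on $\|\pi\|$ over $\Pi(q)$ for which

$$L=\mathbb E\big[\|\boldsymbol T\|D\big]\qquad\text{and}\qquad\Lambda=RL$$

are finite. By Hoffman's lemma [6], one may take $D=\Gamma\|q\|$, with $\Gamma$ depending only on $W$.

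Ahmed [1, Theorem 3.3] applied Nesterov's smoothing [15] to (1) and obtained an $\epsilon$-optimal solution in

$$O\Big(\Gamma R\sqrt{\mathbb E\|\boldsymbol T\|^2\,\mathbb E\|\boldsymbol q\|^2}\,\big/\epsilon\Big)$$

iterations. (We quote the bound after squaring the factor $\Gamma\|q\|$ in the proof of [1, Theorem 3.2], as that proof requires.) For $D=\Gamma\|q\|$ the numerator is at least $\Lambda$. The bound involves neither $n_1$ nor the number of scenarios. For related non-smooth problems, later dimension-free bounds reach the exponent $2/3$, up to logarithms. They come from second-order methods applied to soft-max smoothings [2, 3], from matrix-vector algorithms for matrix games [7], and from combining smoothing with accelerated level methods on the $\ell_1$-ball [9, 11].

Bounds logarithmic in $1/\epsilon$ are also known, but they depend on the size of the problem or need further assumptions. Cutting-plane methods take $\tilde O(n_1)$ iterations [17]. With $K$ scenarios, the bound for log-barrier decomposition grows like $\sqrt K$ [18]. Mehrotra and Özevin [12] remove this dependence under an additional probabilistic assumption. The method of Dong et al. [4] makes $\tilde O(Km_2)$ subgradient calls in total, but makes them sequentially, updating a problem that couples all scenarios in between.

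We show that

$$\Big\lceil160\,(\nu\Lambda/\epsilon)^{2/5}\ln(3\Lambda/\epsilon)\Big\rceil$$

main iterations suffice (Theorem 3.1). Here $\nu$ is the parameter of a barrier for a single set $\Pi(q)$, and the logarithmic barrier has $\nu\le n_2$. We know of no earlier published bound for (1) that is independent of $n_1$ and $K$ and has an exponent below $2/3$.

As in [1], expectations and subproblem solutions are taken to be exact. Our iteration is more expensive than that of [1]. The smoothed second-stage problem contains a barrier term and is solved a logarithmic number of times. One dual vector is stored per scenario, and the first-stage step minimizes a general convex quadratic over $X$. The work per iteration is still linear in $K$.

Several ingredients are borrowed. Barrier smoothing is used for decomposition in [16, 18]. Gap functions serve as merit functions for Newton's method in [10], and regularized gap functions are due to Fukushima [5]. Bounding the linearization error by the curvature along the step is central to [3], and the step-size search is in the spirit of [13]. The new element is to damp each scenario in a metric given by a truncated *square root* of its barrier Hessian. This metric makes the linearization error small, and its variation is paid for by the curvature of the barrier.

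## 2 Summary of self-concordant barriers

We may assume that $T\ne0$ and that $\Pi(q)$ has an interior. Indeed, write $\Pi(q)=\pi^0+U\Pi'$, where $\pi^0$ is the least-norm point of the affine hull of $\Pi(q)$, the columns of $U$ are orthonormal, and $\Pi'$ is full-dimensional. Replace $(\Pi(q),h,T)$ by $(\Pi',U^\top h,U^\top T)$, and move the affine function $\mathbb E[(\pi^0)^\top(\boldsymbol h+\boldsymbol Tx)]$ into the first-stage cost. Realizations whose remaining term does not depend on $x$ are omitted from all expectations. These changes do not increase $\Lambda$.

A convex $C^3$ function $\phi$ on the interior of a convex body $\Pi$ is a *$\nu$-self-concordant barrier*, $\nu\ge1$, if it tends to infinity at the boundary and

$$|\nabla^3\phi(\pi)[u,u,u]|\le2\|u\|_\pi^3,\qquad|\nabla\phi(\pi)^\top u|\le\sqrt\nu\,\|u\|_\pi .$$

Here $\|u\|_\pi=\|u\|_{\nabla^2\phi(\pi)}$, and $\|\cdot\|_\pi^*$ will denote the dual norm. We fix such a barrier for each $\Pi(q)$, measurably in $q$. The logarithmic barrier has $\nu\le n_2$. The universal barrier, which is harder to evaluate, has $\nu\le m_2$ [8].

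**Theorem 2.1** [14, Sections 4.1–4.2] *Let $\pi\in\operatorname{int}\Pi$ and $r=\|\pi'-\pi\|_\pi$. Then $\nabla^2\phi(\pi)\succ0$, and the following hold.*

*(i) If $r<1$, then $\pi'\in\operatorname{int}\Pi$ and $(1-r)^2\nabla^2\phi(\pi)\preceq\nabla^2\phi(\pi')\preceq(1-r)^{-2}\nabla^2\phi(\pi)$.*

*(ii) If $\pi'\in\operatorname{int}\Pi$, then $(\nabla\phi(\pi')-\nabla\phi(\pi))^\top(\pi'-\pi)\ge r^2/(1+r)$.*

*(iii) If $\pi'\in\Pi$, then $\nabla\phi(\pi)^\top(\pi'-\pi)\le\nu$.*

We need two consequences that hold for steps of any length.

**Lemma 1** *Let $\pi\in\operatorname{int}\Pi$.*

*(a) If $\pi+p\in\Pi$, then $\nabla\phi(\pi)^\top p+\|p\|_\pi\le4\nu$.*

*(b) If $\pi+p\in\operatorname{int}\Pi$, $\zeta=\nabla\phi(\pi+p)-\nabla\phi(\pi)$ and $s=\zeta^\top p$, then $\|\zeta-\nabla^2\phi(\pi)p\|_\pi^*\le17s$.*

**Proof:** Put $r=\|p\|_\pi$.

(a) By (iii), $\nabla\phi(\pi+p/2)^\top p\le2\nu$. By (ii), $(\nabla\phi(\pi+p/2)-\nabla\phi(\pi))^\top p\ge r-2$. Subtracting gives $\nabla\phi(\pi)^\top p+r\le2\nu+2\le4\nu$.

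(b) If $r\le1/2$, integrating (i) along the segment bounds the left side by $r^2/(1-r)$. This is at most $3s$ by (ii).

If $r>1/2$, then (ii) gives $r\le3s$ and $1\le6s$. Take any $v$ with $\|v\|_\pi=1/2$, and put $\zeta_v=\nabla\phi(\pi+v)-\nabla\phi(\pi)$. The bound from the first case gives $\|\zeta_v\|_\pi^*\le1$. Monotonicity of $\nabla\phi$ gives $(\zeta-\zeta_v)^\top(p-v)\ge0$, so $\zeta^\top v\le s+\frac12+r$. Hence $\|\zeta\|_\pi^*\le2s+1+2r$, and the left side is at most $2s+1+3r\le17s$. □

## 3 Smoothed Newton minimization of two-stage stochastic linear programs

Let $x_0$ minimize $c^\top x$ over $X$. The expected recourse function is $L$-Lipschitz, so $x_0$ is $\Lambda$-optimal. We therefore assume $0<\epsilon\le\Lambda$, and set

$$\alpha=\frac1{40}\Big(\frac{\epsilon}{\nu\Lambda}\Big)^{2/5},\qquad\bar\mu=\frac{\epsilon}{8\nu},\qquad\mu=\bar\mu\,\frac{\|T\|D}{L},\qquad\beta=\frac{\mu}{16D}.\tag{3}$$

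The parameters $\mu$ and $\beta$ depend on the scenario, and $\mathbb E[\mu]=\bar\mu$. We usually suppress the dependence on $\xi$.

For $\pi\in\operatorname{int}\Pi(q)$, define

$$V(\pi)=[\nabla^2\phi(\pi)]^{-1/2},\qquad G(\pi)=\big(V(\pi)+\alpha DI\big)^{-1}.$$

By Theorem 2.1(i), $\pi\pm V(\pi)v\in\Pi(q)$ whenever $\|v\|\le1$, so $V(\pi)\preceq DI$. Consequently,

$$\frac1{2D}I\preceq G(\pi)\preceq\frac1{\alpha D}I,\qquad\|G(\pi)u\|\le\|u\|_\pi .\tag{4}$$

If $r=\|\pi'-\pi\|_\pi<1$, then Theorem 2.1(i) and the operator monotonicity of the square root give $V(\pi')\preceq V(\pi)/(1-r)$. Thus, for any two interior points,

$$G(\pi')\succeq(1-\min\{r,1\})\,G(\pi).\tag{5}$$

The method maintains a point $x\in X$ and an interior dual vector $\pi=\pi(\xi)$ for each scenario. Put

$$g=c+\mathbb E[\boldsymbol T^\top\pi],\qquad d=h+Tx-\mu\nabla\phi(\pi),\qquad G=G(\pi).$$

For $\lambda>0$ and $\psi(x)=\frac\lambda2\|x-x_0\|^2$, define

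$$P_0=\max_{x'\in X}\{g^\top(x-x')+\psi(x)-\psi(x')\},\qquad P=\max_{\|\pi+u\|\le2D}\Big\{d^\top u-\frac\beta2\|u\|_G^2\Big\}.\tag{6}$$

Both quantities are non-negative. Our merit function is $\Phi(x,\pi,\lambda)=P_0+\mathbb E[P]$.

Let $\bar u$ be the maximizer defining $P$, and let $\kappa\ge0$ be its multiplier. Then

$$d=\beta G\bar u+\kappa(\pi+\bar u),\qquad\kappa\,(\|\pi+\bar u\|-2D)=0 .$$

Define

$$B=\beta G+\kappa I,\qquad J=\big(\mu\nabla^2\phi(\pi)+B/\alpha\big)^{-1}.$$

The matrices $V(\pi)$, $G$, $B$ and $J$ commute.

**Smoothed Newton scheme.**

0. For each scenario, let $\pi_0$ maximize $\pi^\top(h+Tx_0)-\mu\phi(\pi)$. Set $\delta_0=\Lambda$ and $k=0$.

1. If $\delta_k\le\epsilon/3$, return $x_k$. Otherwise write $(x,\pi,\delta)=(x_k,\pi_k,\delta_k)$, set $\lambda=\delta/R^2$, and compute $g$, $\bar u$, $B$ and $J$.

2. Compute
$$\hat x=\operatorname*{argmin}_{x'\in X}\Big\{\big(g+\mathbb E[\boldsymbol T^\top JB\bar u]\big)^\top x'+\frac\alpha2\|x'-x\|^2_{\mathbb E[\boldsymbol T^\top J\boldsymbol T]}+\psi(x')\Big\}.$$
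For each scenario, put $w=B\bar u+\alpha T(\hat x-x)$.

3. For $t\in[0,1]$, define
$$\pi(t)=\operatorname*{argmax}_{\pi'}\Big\{(\mu\nabla\phi(\pi)+tw)^\top\pi'-\mu\phi(\pi')-\frac1{2\alpha}\|\pi'-\pi\|_B^2\Big\},\tag{7}$$
$$s(t)=\big(\nabla\phi(\pi(t))-\nabla\phi(\pi)\big)^\top(\pi(t)-\pi),\qquad S(t)=\mathbb E[\mu s(t)].$$
If $S(1)\le6\alpha^2\delta$, take $t=1$. Otherwise use bisection to find $t\in(0,1)$ with $3\alpha^2\delta\le S(t)\le6\alpha^2\delta$.

4. Set $x_{k+1}=x+\alpha t(\hat x-x)$, $\pi_{k+1}=\pi(t)$ and $\delta_{k+1}=(1-\alpha/4)\delta$. Increase $k$ by one and return to step 1.

All scenario quantities are uniquely determined and measurable. The expectations in step 2 are finite because $\|JB\|\le\alpha$, $\|\bar u\|\le3D$, $J\preceq\alpha B^{-1}$, and, by (3) and (4),

$$\mathbb E\big[\|\boldsymbol T\|^2\|B^{-1}\|\big]\le32\,\mathbb E\big[\|\boldsymbol T\|^2D^2/\mu\big]=32L^2/\bar\mu.\tag{8}$$

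The termination of step 3 is proved in Theorem 3.1. We first show that $\Phi$ controls the optimality gap. Let $x^*$ be an optimal solution of (1).

**Lemma 2** $f(x)-f(x^*)\le\Phi(x,\pi,\lambda)+\lambda R^2/2+4\nu\bar\mu$.

**Proof:** Put $z=h+Tx$. If $\pi+u\in\Pi(q)$, then $\|u\|\le2D$, so (4) gives $\frac\beta2\|u\|_G^2\le\beta D\|u\|_\pi\le\mu\|u\|_\pi$. By (6) and Lemma 1(a),

$$z^\top u=d^\top u+\mu\nabla\phi(\pi)^\top u\le P+\mu\big(\|u\|_\pi+\nabla\phi(\pi)^\top u\big)\le P+4\nu\mu .$$

Thus $Q(x,\xi)\le\pi^\top z+P+4\nu\mu$. Also $Q(x^*,\xi)\ge\pi^\top(h+Tx^*)$. Taking expectations,

$$f(x)-f(x^*)\le g^\top(x-x^*)+\mathbb E[P]+4\nu\bar\mu .$$

Finally, $g^\top(x-x^*)\le P_0+\lambda R^2/2$. □

The next three lemmas describe one step with an arbitrary $t\in(0,1]$. Write

$$\sigma=\alpha t,\qquad x^+=x+\sigma(\hat x-x),\qquad\pi^+=\pi(t),\qquad p=\pi^+-\pi,\qquad s=s(t).$$

A superscript $+$ means evaluation at $(x^+,\pi^+)$ with the same $\lambda$. The optimality condition of (7) is

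$$\mu\big(\nabla\phi(\pi^+)-\nabla\phi(\pi)\big)+Bp/\alpha=tw.\tag{9}$$

Linearizing (9) predicts $p\approx tJw$. The resulting error in $g^+$ is $e=\mathbb E[\boldsymbol T^\top(p-tJw)]$.

**Lemma 3** $\|e\|\le272\,\alpha L\,S(t)/\bar\mu$.

**Proof:** By (9),

$$tJw-p=\mu J\big(\nabla\phi(\pi^+)-\nabla\phi(\pi)-\nabla^2\phi(\pi)p\big).$$

If $\eta$ is an eigenvalue of $V=V(\pi)$, the corresponding eigenvalue of $VJ^{-1}$ is at least

$$\frac\mu\eta+\frac{\beta\eta}{\alpha(\eta+\alpha D)}\ \ge\ \frac{\beta D}{\eta+\alpha D}+\frac{\beta\eta}{\alpha(\eta+\alpha D)}=\frac\beta\alpha .$$

Hence $\|JV^{-1}\|\le\alpha/\beta$. Since $\|Vv\|=\|v\|_\pi^*$, Lemma 1(b) gives

$$\|p-tJw\|\le17\alpha\mu s/\beta=272\,\alpha Ds.$$

Multiply by $\|T\|$, use $\|T\|D=L\mu/\bar\mu$, and take expectations. □

**Lemma 4** *In every scenario,*

$$P^+\le\Big(1-\frac\sigma2\Big)P+(1-\sigma)\,p^\top T(\hat x-x)-\frac{\mu s}{3\sigma}+\frac{\sigma\mu}8 .$$

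**Proof:** The Lagrangian $d^\top u-\frac\beta2\|u\|_G^2+\frac\kappa2(4D^2-\|\pi+u\|^2)$ has Hessian $-B$ and attains its maximum $P$ at $\bar u$. Therefore

$$d^\top u-\frac\beta2\|u\|_G^2\le P-\frac12\|u-\bar u\|_B^2\qquad\text{whenever }\|\pi+u\|\le2D.\tag{10}$$

The optimality conditions for $\bar u$ and the bound $\|\pi\|\le D$ give

$$P=\frac\beta2\|\bar u\|_G^2+\kappa(\pi+\bar u)^\top\bar u\ge\frac\beta2\|\bar u\|_G^2+2\kappa D^2 .$$

The Cauchy–Schwarz inequality gives $\|d\|_{B^{-1}}^2\le\beta\|\bar u\|_G^2+\kappa\|\pi+\bar u\|^2$. Hence

$$d^\top\bar u\ge P,\qquad\|d\|_{B^{-1}}^2\le2P,\qquad\|\bar u\|_B^2\le5P.\tag{11}$$

Put $\tilde u=p/\sigma$. By (9) and the definition of $w$,

$$d^+-d=\sigma T(\hat x-x)-\mu\big(\nabla\phi(\pi^+)-\nabla\phi(\pi)\big)=tB(\tilde u-\bar u).\tag{12}$$

Write the maximizer defining $P^+$ as $u-p$. Then $\|\pi+u\|\le2D$ and $\|u\|\le3D$, and

$$P^+=\Big[d^\top u-\frac\beta2\|u\|_G^2\Big]+(d^+-d)^\top(u-\tilde u)+(1-\sigma)(d^+-d)^\top\tilde u-\sigma d^\top\tilde u+C,\tag{13}$$

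where $C=\frac\beta2\big(\|u\|_G^2-\|u-p\|_{G^+}^2\big)$. We bound the five terms in order.

By (12), the second term equals $\frac t2\big(\|u-\bar u\|_B^2-\|u-\tilde u\|_B^2-\|\tilde u-\bar u\|_B^2\big)$. By (10) and $t\le1$, the first two terms therefore sum to at most

$$P-\frac t2\|u-\tilde u\|_B^2-\frac t2\|\tilde u-\bar u\|_B^2.\tag{14}$$

Again by (12), the third term equals

$$(1-\sigma)\big(p^\top T(\hat x-x)-\mu s/\sigma\big).\tag{15}$$

By (11) and $\sigma\le t/2$, the fourth term is at most

$$-\sigma P+\sigma\sqrt{2P}\,\|\tilde u-\bar u\|_B\le-\frac\sigma2P+\frac t2\|\tilde u-\bar u\|_B^2.\tag{16}$$

The last term, $C$, is the cost of changing the metric. Put $r=\|p\|_\pi$ and $\bar r=\min\{r,1\}$. By (4), $|u^\top Gp|\le3Dr$. By (5) and $(1-\bar r)r\le\bar r$,

$$C\le\frac{\beta\bar r}2\|u\|_G^2+\beta(1-\bar r)\,u^\top Gp\le\frac{\beta\bar r}2\|u\|_G^2+3\beta D\bar r .$$

Using (4) again,

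$$\|u\|_G^2=u^\top G\tilde u+u^\top G(u-\tilde u)\le\frac{3Dr}\sigma+3\sqrt{\frac D\alpha}\,\|u-\tilde u\|_G .$$

Since $\beta G\preceq B$, Young's inequality gives

$$\frac32\beta\bar r\sqrt{\frac D\alpha}\,\|u-\tilde u\|_G\le\frac t2\|u-\tilde u\|_B^2+\frac98\,\frac{\beta D\bar r^2}\sigma,\qquad3\beta D\bar r\le\frac32\beta D\Big(\sigma+\frac{\bar r^2}\sigma\Big).$$

Theorem 2.1(ii) implies $\bar r^2\le\bar rr\le2s$. As $\beta D=\mu/16$, we obtain

$$C\le\frac t2\|u-\tilde u\|_B^2+\frac{33}{64}\,\frac{\mu s}\sigma+\frac3{32}\sigma\mu.\tag{17}$$

Add (14)–(17). The claim follows because $\sigma\le1/40$ implies $1-\sigma-\frac{33}{64}\ge\frac13$. □

**Lemma 5**
$$P_0^+\le(1-\sigma)P_0-(1-\sigma)\,\mathbb E[p^\top\boldsymbol T(\hat x-x)]+\frac{\|e\|^2}{2\lambda t}.$$

**Proof:** Put $\chi(g)=\max_{x'\in X}\{-g^\top x'-\psi(x')\}$, so that $P_0=g^\top x+\psi(x)+\chi(g)$. Let $\tilde g=g+\mathbb E[\boldsymbol T^\top Jw]$. The optimality condition in step 2 shows that $\hat x$ minimizes the $\lambda$-strongly convex function $\tilde g^\top x'+\psi(x')$ over $X$. Moreover, $g^+=(1-t)g+t\tilde g+e$. Hence, for $x'\in X$,

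$$-(g^+)^\top x'-\psi(x')\le(1-t)\chi(g)-t\Big(\tilde g^\top\hat x+\psi(\hat x)+\frac\lambda2\|x'-\hat x\|^2\Big)-e^\top x'.$$

Put $Z=\chi(g)+g^\top\hat x+\psi(\hat x)\ge0$. Maximizing over $x'$ gives

$$\chi(g^+)\le\chi(g)-tZ-(g^+-g)^\top\hat x+\frac{\|e\|^2}{2\lambda t}.$$

Convexity of $\psi$ gives

$$(g^+)^\top x^++\psi(x^+)\le g^\top x+\psi(x)+\sigma(Z-P_0)+(g^+-g)^\top x^+ .$$

Add these two inequalities, and use $\sigma\le t$, $\hat x-x^+=(1-\sigma)(\hat x-x)$ and $g^+-g=\mathbb E[\boldsymbol T^\top p]$. □

The coupling terms in Lemmas 4 and 5 cancel exactly. The linearization error therefore enters $\Phi$ only through its square, which is what produces the exponent $2/5$.

**Theorem 3.1** *Under the assumptions of Section 1, let $0<\epsilon\le\Lambda$. The smoothed Newton scheme stops after*

$$N\le\Big\lceil160\Big(\frac{\nu\Lambda}\epsilon\Big)^{2/5}\ln\frac{3\Lambda}\epsilon\Big\rceil$$

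*iterations and returns $x_N\in X$ with $f(x_N)-f(x^*)\le\epsilon$. Each iteration minimizes one convex quadratic over $X$ and solves (7) for $O(\log(2\nu\Lambda/\epsilon))$ values of $t$.*

**Proof:** We show by induction that

$$\Phi(x_k,\pi_k,\delta_k/R^2)\le\delta_k.\tag{18}$$

For $k=0$ we have $d=0$, so $P=0$. The choice of $x_0$ and the bound $\|g-c\|\le L$ give $P_0\le\Lambda$. Now suppose that (18) holds and $\delta=\delta_k>\epsilon/3$.

First consider the search in step 3. Put $M=B/\alpha$, $p(t)=\pi(t)-\pi$ and $\zeta(t)=tw-Mp(t)$. By (9), $\mu s(t)=\zeta(t)^\top p(t)$, and monotonicity of $\nabla\phi$ gives

$$\|p(t)-p(t')\|_M^2+\|\zeta(t)-\zeta(t')\|_{M^{-1}}^2\le(t-t')^2\|w\|_{M^{-1}}^2 .$$

Since $p(0)=\zeta(0)=0$, we have $S(0)=0$, and $S$ is Lipschitz on $[0,1]$ with constant

$$2\alpha\,\mathbb E\|w\|_{B^{-1}}^2\le2\alpha\big(10\delta+64\alpha^2\Lambda^2/\bar\mu\big).$$

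Here we used (8), (11) and (18). The ratio of this constant to the width $3\alpha^2\delta$ of the target interval is bounded by a polynomial in $\nu\Lambda/\epsilon$. Bisection thus stops after $O(\log(2\nu\Lambda/\epsilon))$ trials.

The accepted $t$ satisfies $S(t)\le6\alpha^2\delta$. By Lemma 3 and (3),

$$\frac{\|e\|^2}{2\lambda t}\le\frac{272^2\alpha^3\Lambda^2S(t)^2}{2\delta\bar\mu^2\sigma}\le\frac{3\cdot272^2\alpha^5\Lambda^2}{\bar\mu^2}\cdot\frac{S(t)}\sigma=\frac{192\cdot272^2}{40^5}\cdot\frac{S(t)}\sigma\le\frac{S(t)}{6\sigma}.$$

Lemmas 4 and 5 now give

$$\Phi^+\le\Big(1-\frac\sigma2\Big)\delta-\frac{S(t)}{6\sigma}+\frac{\alpha\bar\mu}8 .$$

If $t=1$, then $\sigma=\alpha$. If $t<1$, then $S(t)/(6\sigma)\ge\alpha\delta/2$. Since $\bar\mu\le\delta$, both cases give $\Phi^+\le(1-3\alpha/8)\delta$. Replacing $\lambda$ by $(1-\alpha/4)\lambda$ increases $P_0$ by at most $\alpha\lambda R^2/8=\alpha\delta/8$. This proves (18) for $k+1$.

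We have $\delta_k\le\epsilon/3$ once $k\ge(4/\alpha)\ln(3\Lambda/\epsilon)$, which gives the bound on $N$. At termination, Lemma 2 and (18) yield

$$f(x_N)-f(x^*)\le\frac32\delta_N+\frac\epsilon2\le\epsilon.\qquad\square$$

With $K$ scenarios, the computations of $\bar u$, $B$, $J$ and $\pi(t)$ separate into $K$ problems with at most $m_2$ variables each. The problem in step 2 has $n_1$ variables, whatever the value of $K$. For fixed $W$ and $\Lambda$, the total number of smoothed second-stage solves thus falls from $O(K/\epsilon)$ to $O(K\epsilon^{-2/5}\log^2\frac1\epsilon)$.

## 4 A lower bound for black-box barriers

Consider $K$ equally likely scenarios with barriers $\phi_1,\dots,\phi_K$. A *black-box method* knows $X$, $c$, $W$, all $h_i$ and $T_i$, and the bounds $D$ and $\nu$. It does not know the $q_i$ or the $\phi_i$. In one *sweep* it chooses, for each $i$, a vector $w_i$ and a matrix $M_i\succeq0$. It receives the maximizer of $w_i^\top\pi-\phi_i(\pi)-\frac12\|\pi\|_{M_i}^2$, together with the value, gradient and Hessian of $\phi_i$ there. Randomization and arbitrary computation between sweeps are allowed.

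The scheme of Section 3 is such a method, and it uses $\tilde O((\nu\Lambda/\epsilon)^{2/5})$ sweeps.

**Theorem 4.1** *For every sufficiently large $N$ there are an $\epsilon>0$ and a finite family of problems (1), equipped with barriers, such that $m_2,\nu=O(\log N)$ and $\Lambda/\epsilon=O(N^3\log^6N)$, with the following property. Every black-box method using $N$ sweeps fails, with probability at least $1/2$, to find an $\epsilon$-optimal solution of some member of the family.*

**Proof:** Put $b=\lceil5\log_2N\rceil$ and $n=Nb+2$.

*Dual sets.* Write $\pi=(\rho_0,\dots,\rho_b,\tau)$. Let $\Pi_0=\{\pi:0\le\rho_i\le\tau\le1\text{ for all }i\}$, and let $\phi_0$ be its logarithmic barrier. Denote the slacks by $e_i^0=\rho_i$ and $e_i^1=\tau-\rho_i$. For $a\in\{0,1\}^b$ and $\theta\in\{0,1\}$, define the linear forms and the polytope

$$\Delta_a=\sum_{i=1}^be_i^{a_i},\qquad\ell_{a,\theta}=4\Delta_a-e_0^\theta,\qquad\Pi_{a,\theta}=\{\pi\in\Pi_0:\ell_{a,\theta}(\pi)\ge0\}.$$

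The polytope $\Pi_{a,\theta}$ contains $0$ and $v_{a,\theta}=(\theta,a,1)$. For all $a'$ and $\theta'$,

$$\ell_{a,\theta}(v_{a,\theta})=0,\qquad\ell_{a,1-\theta}(v_{a,\theta})=-1,\qquad\ell_{a',\theta'}(v_{a,\theta})\le4b.\tag{19}$$

All these polytopes have the form $\Pi(q)$ for one matrix $W$ with complete recourse: include every normal in $W$, and make the unused inequalities redundant.

*Barriers.* Fix a smooth function $\Theta\ge0$ on $(0,\infty)$ with $\Theta(y)=-\ln y$ for $y\le1/2$ and $\Theta(y)=0$ for $y\ge1$. For a large absolute constant $A$, equip $\Pi_0$ with $A\phi_0$, and equip $\Pi_{a,\theta}$ with $A\phi_0+\Theta(\ell/\tau)$, where $\ell=\ell_{a,\theta}$.

The latter function tends to infinity at the boundary. To check self-concordance, take a direction of unit local $\phi_0$-norm. Along it, the derivative of each slack, and of $\tau$, is bounded in absolute value by the quantity itself. There are three cases.

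- If $\ell\ge\tau$, the added term and its derivatives vanish.
- If $\tau/2\le\ell\le\tau$, the derivative of $\ell$ is at most $4\Delta_a+e_0^\theta\le3\tau$ in absolute value. The first three derivatives of the added term are then bounded by an absolute constant.
- If $\ell<\tau/2$, the added term is $-\ln\ell+\ln\tau$, and the first three derivatives of $\ln\tau$ are bounded by $2$.

For large $A$, these bounded perturbations of $A\phi_0$ satisfy the defining inequalities with parameter $O(b)$. Adding $-\ln\ell$ preserves the inequalities and raises the parameter by at most one. So $\nu=O(b)$.

For $a\ne a'$ we have $\Delta_a+\Delta_{a'}\ge\tau$ on $\Pi_0$. Also, $\Delta_a\ge\tau/2$ implies $\ell_{a,\theta}\ge\tau$. Hence, for any fixed query, the answer for $\Pi_{a,\theta}$ equals the answer for $\Pi_0$ for all but at most one value of $a$.

*Scenarios.* Arrange the scenarios in $n$ levels, each with $n'=96nb$ rows and $16nb$ columns. To each binary word of length $j-1$, assign one scenario in every row of level $j$. A word $\omega\in\{0,1\}^n$ *uses* the scenarios assigned to its proper prefixes.

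Two words that first differ in bit $j$ use the same scenarios up to level $j$. Under a uniformly random assignment, the number of later scenarios they share is binomial with mean at most $6n$. By Chernoff's bound, this number exceeds $12n$ with probability at most $\exp(-2n)$. There are fewer than $4^n$ pairs of words, so we can fix an assignment for which it never exceeds $12n$.

Put $a_j(\omega)=(\omega_{j-b},\dots,\omega_{j-1})$, with $\omega_i=0$ for $i\le0$. In problem $\omega$, a used scenario on level $j$ has dual set $\Pi_{a_j(\omega),\omega_j}$. Every other scenario has dual set $\Pi_0$.

The vector $x$ has one block in $\mathbb R^{b+2}$ per scenario, $T_i$ selects block $i$, and $c=0$, $h_i=0$. Let $x^\omega$ have the block $-\nabla\ell_{a_j(\omega),\omega_j}$ in each used scenario on level $j$, and zero elsewhere. Set $X=\operatorname{conv}\{x^\omega:\omega\in\{0,1\}^n\}$.

The objective $f_\omega$ is non-negative, and $f_\omega(x^\omega)=0$. To bound $f_\omega$ from below, choose the dual vector $v_{a_j(\omega),\omega_j}$ in the used scenarios and $0$ elsewhere. By (19), its inner product with $x^\omega$ is zero. Its inner product with any other $x^{\omega'}$ is at least $n'-4b\cdot12n=n'/2$. Thus every convex combination satisfies

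$$f_\omega\Big(\sum_{\omega'}\gamma_{\omega'}x^{\omega'}\Big)\ge\frac{(1-\gamma_\omega)\,n'}{2K}=\frac{1-\gamma_\omega}{32n^2b}.$$

For $\epsilon=1/(96n^2b)$, a point of $X$ is therefore $\epsilon$-optimal for at most one $\omega$. We may take $D=\sqrt{b+2}$ and $R=O(b\sqrt{nn'})$. This gives $\Lambda/\epsilon=O(n^3b^3)=O(N^3\log^6N)$.

*Sweeps.* Draw $\omega$ uniformly and fix the random choices of the method. Consider a modified run in which, during sweep $k$, all scenarios on levels above $kb$ answer as $\Pi_0$ would.

In this run, the queries of sweep $k$ depend only on the first $(k-1)b$ bits of $\omega$. For $j>kb$, the word $a_j(\omega)$ is uniform and independent of those bits. Each modified answer is therefore wrong with probability at most $2^{-b}$. Hence the true and modified runs differ with probability at most $NK2^{-b}$. This is at most $1/4$ for large $N$, because $K=O(N^3b^5)$ and $2^b\ge N^5$.

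The output of the modified run does not depend on the last two bits of $\omega$, so it is $\epsilon$-optimal with probability at most $1/4$. The true run thus succeeds with probability at most $1/2$ on average over $\omega$ and the method's random choices. The same bound then holds for some fixed $\omega$. □

Consequently, no black-box method has a sweep bound of the form $\operatorname{poly}(\nu)\,(\Lambda/\epsilon)^\gamma$ with $\gamma<1/3$. The proof uses specially constructed barriers, and it does not apply to methods that read $q$ directly. The best black-box exponent lies between $1/3$ and $2/5$, and we leave its exact value open.
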